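# A Sharp Width Threshold for Alignment in Teacher-student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An ultra-wide network has a global minimum close to its initialization, described by the neural tangent kernel (NTK). In narrower teacher-student networks, student neurons are instead seen to align with teacher neurons. We find the exact width at which the global minimum nearest to the initialization changes from the first kind to the second. For two-layer ReLU networks with $m$ neurons, paired initialization and polynomially many Gaussian samples $N\gg d^2$ in dimension $d$, the transition occurs at $m=N^2/(\kappa_c d)^2$. The constant $\kappa_c$ is explicit for every fixed teacher. Above this width, the nearest minimum is asymptotically the NTK solution. Below it, order $\sqrt m$ neurons turn towards the teacher, and we determine their limiting distribution. When $m=O(N)$, they align with the teacher neurons and the test error vanishes. Gradient flow follows the NTK on both sides of the threshold, so the threshold is also the point where it stops taking the shortest path.

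## 1 Introduction

The convergence theory of ultra-wide networks rests on a geometric picture. When the width $m$ is of order $N^6$, the network is almost linear in a ball that contains a global minimum. Gradient descent moves to essentially the nearest such minimum, and no neuron changes much (Du et al., 2019).

Anonymous contrasted this picture with teacher-student experiments in which student neurons end up parallel to teacher neurons. That paper asked whether the ultra-wide theory describes networks with $m=O(N)$, and suggested that alignment is the better description. Its theorems concern the population loss in the plane, so they do not compare $m$ with $N$. This leaves the following question: *At what width does the minimum nearest to the initialization stop being the kernel solution and become an aligned one?*

We answer it with a sharp constant. Everything is governed by
$$\kappa=\lim \frac{N}{d\sqrt m}.$$
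For $\kappa\le\kappa_c$, the nearest global minimum is asymptotically the NTK solution. For $\kappa>\kappa_c$, it is strictly closer, and order $\sqrt m$ of its neurons have turned towards the teacher. For $\kappa=\infty$, which includes $m=O(N)$, these neurons recover the lines and the weights of the teacher neurons.

The scale comes from comparing two costs. Fitting the labels by moving every neuron slightly costs a squared distance of order $N/d$. Turning $\sqrt m$ neurons onto the teacher costs order $\sqrt m$, whatever $N$ is. The main work is to prove that no other use of the nonlinearity is cheaper, and to find the optimal mixture of the two.

We also prove that gradient flow follows the NTK for every finite $\kappa$, over any fixed multiple of its natural time scale. For large $\kappa$, it therefore misses a minimum that is closer by an arbitrarily large factor.

### 1.1 Related works

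The sufficient width of Du et al. (2019) has been reduced many times. For random data, Oymak and Soltanolkotabi (2020) need $m\gtrsim N^4/d^3$ with ReLU and $m\gtrsim N^2/d$ with smooth activations. Oymak and Soltanolkotabi (2019) give Jacobian conditions under which gradient descent takes a nearly shortest path to a global minimum. These are sufficient conditions, and they do not identify where the conclusion fails. Ghorbani et al. (2021) and Montanari and Zhong (2022) analyze the linearized model in high dimension. Our Lemma 5.1 follows their method.

Transitions between kernel and feature-learning behavior as the initialization scale varies were studied by Chizat et al. (2019) and Woodworth et al. (2020). Here the scale is the standard NTK one, and the sample size drives the transition. Bai and Lee (2020) study the quadratic correction to the NTK, which reappears in Lemma 5.2. Rubin et al. (2024) use methods of statistical physics to describe a related transition in Bayesian networks, where some of the neurons specialize.

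For the population loss, alignment is known locally (Zhou et al., 2021), for one teacher neuron (Xu and Du, 2023), and for planar teachers with a skip connection (Zimmermann et al., 2026). I know of no earlier result that locates the transition of the nearest minimum, even in order of magnitude.

## 2 Preliminaries

**Model.** Let $\sigma$ be the ReLU and $x\sim\mathcal N(0,I_d)$. Let $z$ be the first $k$ coordinates of $x$. The teacher and the student are
$$T(z)=\sum_{l=1}^L b_l\,\sigma(v_l\cdot z),\qquad F_W(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x).$$
The teacher is fixed. Its unit vectors $v_l\in\mathbb R^k$ are pairwise non-parallel, and its weights $b_l\ne0$ have arbitrary signs.

The student has the paired initialization $W^0=(u_i)$ commonly used in lazy training. The two neurons of a pair have fixed signs $a_i=+1$ and $a_i=-1$ and start from the same vector. The $m/2$ vectors are independent and uniform on the unit sphere. Thus $F_{W^0}=0$.

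The data are $N$ independent inputs $x_n$ with labels $y_n=T(z_n)$. For large $m$ the student can represent $T$, so the global minima of the squared training loss are the $W$ with $F_W(x_n)=y_n$ for all $n$. Distances between weight matrices are Frobenius distances.

**Regime.** Throughout, $d\to\infty$ and
$$N=d^{\gamma+o(1)},\qquad m\to\infty,\qquad m\le d^{O(1)},\qquad \kappa_d:=\frac N{d\sqrt m}\to\kappa\in[0,\infty].$$
Here $\gamma>2$ is not an even integer, and $\ell\ge2$ denotes the largest even integer below $\gamma$. Limits of random quantities are in probability. The constants $c,C>0$ may change from line to line.

**Linearization.** Write $\langle f,g\rangle_N=N^{-1}\sum_n f(x_n)g(x_n)$, and identify a function with its vector of sample values when convenient. Inner products of functions without a subscript are Gaussian. Put $\Delta=W-W^0$ and $\varepsilon_i=\|\Delta_i\|$. Then $F_W=J\Delta+e_\Delta$, where
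$$J\Delta=\frac1{\sqrt m}\sum_i a_i1_{\{u_i\cdot x>0\}}\,\Delta_i\cdot x,\qquad e_\Delta=\frac1{\sqrt m}\sum_i a_i\psi_i,$$
and $\psi_i=\sigma(w_i\cdot x)-1_{\{u_i\cdot x>0\}}w_i\cdot x$ satisfies
$$0\le\psi_i\le|\Delta_i\cdot x|\,1_{\{|u_i\cdot x|\le|\Delta_i\cdot x|\}}.\tag{1}$$
Regard $J$ as an $N\times md$ matrix and put $\hat H=JJ^{\mathsf T}/d$. When $\hat H$ is invertible, put $J^+=J^{\mathsf T}\hat H^{-1}/d$. The *NTK displacement* is $\Delta^{\rm ntk}=J^+y$.

We work in the ball $\mathcal B=\{\|\Delta\|\le R\}$, where $R^2=C_0\min(N/d,\sqrt m)$ and $C_0$ is an arbitrary fixed constant.

**The angular function.** Expand $\sigma=\sum_j\sigma_j\mathrm{He}_j$ in orthonormal Hermite polynomials. Then $\sigma_j\neq0$ exactly when $j=1$ or $j$ is even, and
$$2\pi\sum_j\sigma_j^2\cos^j\theta=\sin\theta+(\pi-\theta)\cos\theta.$$
This is the angular distance function studied by Anonymous. The threshold depends on its tail,
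$$K(s)=\sum_{j>\ell}\sigma_j^2s^j,\qquad h=K'(1)\in(0,\tfrac12).$$
Let $V$ be the closed span of the Hermite polynomials in $z$ of even degree greater than $\ell$. Let $Q$ be the orthogonal projection onto $V$.

For $w\ne0$, let $t(w)$ be the first $k$ coordinates of $w/\|w\|$, and set $t(0)=0$. We view $t(w)$ as a point of $\mathbb B$, the closed unit ball of $\mathbb R^k$ with $t$ and $-t$ identified. Thus aligned and negatively aligned neurons are counted together.

**A good event.** Fix a large constant $A$, and let $\Lambda=C\sqrt{\log d}$ with $C$ large. With probability $1-O(d^{-A})$ the following hold.

* **(G1)** The quantities $|t(u_i)|$, $|u_i\cdot u_j|$ for different pairs, and $|x_n\cdot x_{n'}/d-1_{\{n=n'\}}|$ are at most $\Lambda/\sqrt d$. Also $|z_n|\le\Lambda$.
* **(G2)** For every unit vector $p$ and every $j\le N$, the $j$ largest values of $(p\cdot x_n)^2$ sum to at most $C(d+j\log(eN/j))$.
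* **(G3)** For every $\lambda>0$, each $i$ has at most $C(N\lambda+\Lambda^2)$ indices $n$ with $|u_i\cdot x_n|\le\lambda$. Each $n$ has at most $C(m\lambda+\Lambda^2)$ such indices $i$.

These follow by union bounds from Gaussian tails, the operator norm bound for Gaussian matrices, and Chernoff's bound at dyadic $\lambda$, respectively.

Call the $d$ samples with largest $|p\cdot x_n|$ *exceptional for $p$*. By (G2), their squares sum to at most $Cd\Lambda^2\|p\|^2$. The other samples satisfy $|p\cdot x_n|\le\Lambda\|p\|$, and their sixth powers sum to at most $CN\|p\|^6$. Since $\gamma>2$,
$$\|(p\cdot x)^2\|_N\le C\|p\|^2,\tag{2}$$
and the exceptional samples contribute at most $d^{-c}\|p\|^2$ to this norm.

## 3 Alignment phenomenon and the threshold

Turning a unit vector orthogonal to $\mathbb R^k$ until its first $k$ coordinates equal $t$ costs a squared distance
$$\omega(t)=2-2\sqrt{1-|t|^2}\ \ge|t|^2.$$
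Let $\nu_T=\sum_l b_l\delta_{v_l}$. For $0<\kappa<\infty$, define
$$E(\kappa)=\min_\nu\left\{\frac1h\iint K(t\cdot t')\,d(\nu-\nu_T)(t)\,d(\nu-\nu_T)(t')+\frac1\kappa\int\omega\,d|\nu|\right\},\tag{3}$$
where $\nu$ ranges over finite signed measures on $\mathbb B\setminus\{0\}$. Lemma 3.3 shows that there is a unique minimizer $\nu_\kappa$. At the endpoints, set $\nu_0=0$, $E(0)=\|QT\|^2/h$, $\nu_\infty=\nu_T$ and $E(\infty)=0$. Finally, let
$$\kappa_c=\frac h2\,\inf_{t\ne0}\frac{\omega(t)}{\left|\sum_l b_lK(v_l\cdot t)\right|}.\tag{4}$$

**Theorem 3.1.** *Let $W^\ast$ be any global minimum nearest to $W^0$. For every continuous $g$ on $\mathbb B$ that vanishes near $0$,*
$$\frac dN\|W^\ast-W^0\|^2\to E(\kappa),\qquad \frac1{\sqrt m}\sum_i a_i\|w_i^\ast\|\,g(t(w_i^\ast))\to\int g\,d\nu_\kappa.\tag{5}$$
*Moreover, $0<\kappa_c<\infty$ and the following hold.*

1. *If $\kappa\le\kappa_c$, then $\nu_\kappa=0$ and $\|W^\ast-W^0-\Delta^{\rm ntk}\|=o(\|\Delta^{\rm ntk}\|)$. The test error satisfies $\mathbb E_x(F_{W^\ast}-T)^2\ge\|QT\|^2-o(1)$.*
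2. *If $\kappa>\kappa_c$, then $\nu_\kappa\ne0$ and $E(\kappa)<E(0)$. For some $\theta_0>0$, the number of neurons with $|t(w_i^\ast)|>\theta_0$ is $\Theta(\sqrt m)$.*
3. *If $\kappa=\infty$, then $\|W^\ast-W^0\|^2=\Theta(\sqrt m)$ and $\mathbb E_x|F_{W^\ast}-T|\to0$.*

For one unit teacher neuron and $2<\gamma<4$, equation (4) becomes
$$\kappa_c=\Big(\frac\pi2-1\Big)\min_{0\le\theta<\pi/2}\frac{1-\sin\theta}{\sin\theta+(\frac\pi2-\theta)\cos\theta-1-\frac12\cos^2\theta}.$$
Numerically, $\kappa_c\approx7.39$, attained at an angle of about $11^\circ$ from the teacher. These numerical values are not used below.

A *gradient flow* is an absolutely continuous solution of $\dot W=-d^{-1}J_W^{\mathsf T}(F_W-y)$ with $W(0)=W^0$. Here $J_W$ is the Jacobian at $W$, with any values in $[0,1]$ allowed for $\sigma'(0)$.

**Theorem 3.2.** *Let $\kappa<\infty$. For every fixed time $s>0$, every gradient flow satisfies*
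$$\big\|W(s)-W^0-(1-e^{-hs})\Delta^{\rm ntk}\big\|=o(\|\Delta^{\rm ntk}\|),\qquad\|F_{W(s)}-y\|_N\to e^{-hs}\|QT\|,$$
*and $(d/N)\|\Delta^{\rm ntk}\|^2\to E(0)$.*

For $\kappa\le\kappa_c$, the flow thus heads straight for the nearest minimum. For $\kappa_c<\kappa<\infty$, its path is longer than the shortest one by a factor of at least $\sqrt{E(0)/E(\kappa)}-o(1)$. This factor is unbounded in $\kappa$, since taking $\nu=\nu_T$ gives $E(\kappa)\le2\sum_l|b_l|/\kappa$.

### 3.1 The limit problem

Let $S_t(z)=\mathbb E_\zeta\,\sigma(t\cdot z+\sqrt{1-|t|^2}\,\zeta)$, where $\zeta\sim\mathcal N(0,1)$. Its Hermite expansion is $\sum_j\sigma_j|t|^j\mathrm{He}_j(t\cdot z/|t|)$. Hence $QS_t$ is even in $t$, and $\langle QS_t,QS_{t'}\rangle=K(t\cdot t')$.

Define $A_t=QS_t/\omega(t)$ and $A_0=0$. Since $\|QS_t\|=O(|t|^4)$, the map $t\mapsto A_t$ is continuous from $\mathbb B$ to $V$. With $\mu=\omega\nu$, the objective in (3) is
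$$I(\mu)=\frac1h\Big\|QT-\int A_t\,d\mu\Big\|^2+\frac{\|\mu\|_{\rm TV}}\kappa.$$

**Lemma 3.3.** *(uniqueness lemma) The vector $\int A_t\,d\mu$ determines $\mu$ on $\mathbb B\setminus\{0\}$. Problem (3) has a unique minimizer, which is zero exactly when $\kappa\le\kappa_c$. Also $0<\kappa_c<\infty$.*

*Proof.* For unit $v$ and even $j>\ell$, we have $\langle\mathrm{He}_j(v\cdot z),A_t\rangle=\sigma_j(v\cdot t)^j/\omega(t)$. The powers $(v\cdot t)^j$ span the homogeneous polynomials of degree $j$. So $\int A_t\,d\mu$ determines $\int P(t)|t|^{\ell+2}\omega^{-1}d\mu$ for every even polynomial $P$. The Stone–Weierstrass theorem gives the first claim.

By weak compactness, $I$ has a minimizer on $\mathbb B$, and no minimizer has mass at $0$. Strict convexity of the squared norm and the first claim give uniqueness.

Put $\phi=(QT-\int A_t\,d\mu)/h$. The optimality condition is $2\kappa|\langle\phi,A_t\rangle|\le1$ for all $t$, with $2\kappa\langle\phi,A_t\rangle$ equal to the sign of $\mu$ at $|\mu|$-almost every $t$. So the minimizer is supported away from $0$, and $\nu_\kappa=\mu/\omega$ is finite. For $\mu=0$ the condition reads $\kappa\le\kappa_c$.

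Finally, $\kappa_c>0$ because $A_t$ is bounded. The vector $QT=2\sum_l b_lA_{v_l}$ is nonzero by the first claim, so it is not orthogonal to every $A_t$. Hence $\kappa_c<\infty$. □

## 4 Special case: widths far below the threshold

This section proves Theorem 3.1 for $\kappa=\infty$. Its two lemmas hold for every $\kappa$.

We use symmetrization and contraction (Ledoux and Talagrand, 1991). Let $r$ be a vector of independent uniform signs. The expected supremum of the difference between sample and population means over a class is at most twice its Rademacher complexity $\mathbb E\sup_f|\langle r,f\rangle_N|$. Composing the coordinates with $M$-Lipschitz maps that fix $0$ multiplies this complexity by at most $2M$.

**Lemma 4.1.** *(deviation lemma) We have*
$$\mathbb E\sup_{\Delta\in\mathcal B}\frac1{\sqrt m}\sum_i|\langle r,\psi_i\rangle_N|\le d^{-c}.$$
*Consequently, $\sup_{\mathcal B}|\langle\phi,e_\Delta\rangle_N-\langle\phi,e_\Delta\rangle|\to0$ for every fixed polynomial $\phi(z)$.*

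*Proof.* Each superlevel set of $\psi_i$ is a union of two intersections of two half-spaces. Such sets cut at most $N^{Cd}$ subsets $S$ out of the sample. Therefore $Z=\max_{S\neq\emptyset}|S|^{-1/2}|\sum_{n\in S}r_n|$ satisfies $\mathbb E_rZ\le C\Lambda\sqrt d$.

List the sample values of $\psi_i$ in decreasing order as $\psi_{(j)}$. Integration over the levels and Cauchy–Schwarz give
$$|\langle r,\psi_i\rangle_N|\le\frac ZN\sum_j(\sqrt j-\sqrt{j-1})\,\psi_{(j)}\le\frac{C\Lambda Z}{\sqrt N}\|\psi_i\|_N.$$
On the good event, separate the samples that are exceptional for $\Delta_i$ and apply (1) and (G3) to the others. This gives
$$\|\psi_i\|_N\le C\Lambda^2\big(\varepsilon_i^{3/2}+\varepsilon_i\sqrt{d/N}\big).$$
By Hölder's inequality, $m^{-1/2}\sum\varepsilon_i^{3/2}\le m^{-1/4}R^{3/2}\le CR^{1/2}$ and $m^{-1/2}\sum\varepsilon_i\le R$. As $R^2\le C_0N/d$, the expectation over $r$ is at most $C\Lambda^4(d/N)^{1/4}$.

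The supremum has a polynomially bounded second moment, so the complement of the good event is negligible for large $A$. The last claim follows by contraction, since $|\phi(z_n)|\le\Lambda^C$ on the good event. □

Next we isolate the neurons that have turned. Let $\theta=\theta_d\to0$ with $\theta\ge1/\log d$. Write $t_i=t(w_i)$ and define
$$\mathcal I=\{i:|t_i|>\theta\},\qquad\mu_\Delta=\frac1{\sqrt m}\sum_{i\in\mathcal I}a_i\|w_i\|\,\omega(t_i)\,\delta_{t_i}.$$

**Lemma 4.2.** *(turning lemma) Uniformly on $\mathcal B$, every $i\in\mathcal I$ has $\varepsilon_i\ge\theta/2$, and*
$$\|\mu_\Delta\|_{\rm TV}\le\frac{1+o(1)}{\sqrt m}\sum_{i\in\mathcal I}\varepsilon_i^2.\tag{6}$$
*For every fixed polynomial $\phi\in V$,*
$$\langle\phi,J\Delta\rangle=o(1),\qquad\langle\phi,e_\Delta\rangle=\int\langle\phi,A_t\rangle\,d\mu_\Delta+o(1).\tag{7}$$

*Proof.* For $i\in\mathcal I$, the angle between $w_i$ and $u_i$ is at least $\theta-\Lambda/\sqrt d$, so $\varepsilon_i\ge\theta/2$. Also
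$$\varepsilon_i^2\ge2\|w_i\|-2w_i\cdot u_i\ge\|w_i\|\big(\omega(t_i)-2\Lambda/\sqrt d\big).$$
Since $\omega(t_i)\ge\theta^2$, this proves (6).

Let $\Psi(w)=\langle\phi,\sigma(w\cdot x)\rangle=\|w\|\langle\phi,S_{t(w)}\rangle$. The last factor is a polynomial in $t(w)$ that vanishes to order $\ell+2\ge4$ at $0$. Hence
$$\big\|\mathbb E_x[\phi\,1_{\{u_i\cdot x>0\}}x]\big\|=\|\nabla\Psi(u_i)\|\le C(\Lambda/\sqrt d)^{\ell+1}.\tag{8}$$
It follows that $|\langle\phi,J\Delta\rangle|\le CR(\Lambda/\sqrt d)^{\ell+1}$. This tends to zero because $\gamma<\ell+2$.

By homogeneity,
$$\langle\phi,\psi_i\rangle=\Psi(w_i)-\nabla\Psi(u_i)\cdot w_i=\Psi(w_i)-\Psi(u_i)-\nabla\Psi(u_i)\cdot\Delta_i.$$
If $\varepsilon_i<\theta/2$, the Hessian of $\Psi$ is $O(\theta^2)$ between $u_i$ and $w_i$, so this expression is $O(\theta^2\varepsilon_i^2)$.

Otherwise $\|w_i\|\le C\varepsilon_i^2/\theta^2$. Then (8) gives $\nabla\Psi(u_i)\cdot w_i=O(\theta^2\varepsilon_i^2)$. If also $i\notin\mathcal I$, then $|\Psi(w_i)|\le C\theta^4\|w_i\|=O(\theta^2\varepsilon_i^2)$.

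After division by $\sqrt m$, these errors sum to $O(\theta^2)$. The remaining terms, $\Psi(w_i)$ with $i\in\mathcal I$, give the integral in (7). □

*Proof of (5) and part 3 when $\kappa=\infty$.* Reserve $\lceil\sqrt m\rceil$ pairs for each $l$. In each of them, move the neuron with the sign of $b_l$ to $|b_l|v_l\sqrt m/\lceil\sqrt m\rceil$, and move its partner to $0$. The resulting network equals $T$, at squared distance $O(\sqrt m)$. So $\Delta=W^\ast-W^0$ lies in $\mathcal B$ for suitable $C_0$, and $(d/N)\|\Delta\|^2\to0$.

For a fixed polynomial $\phi$, including $\phi=1$, the linear class $\{\phi\,J\Delta:\Delta\in\mathcal B\}$ has Rademacher complexity at most $CR\sqrt{d/N}=O(\kappa_d^{-1/2})$, by Cauchy–Schwarz. Combine this with Lemma 4.1 and with $F_{W^\ast}=T$ on the sample. We obtain
$$\mathbb E_x|F_{W^\ast}-T|\to0,\qquad\langle\phi,F_{W^\ast}-T\rangle\to0.$$
By (6), the measures $\mu_\Delta$ are bounded. By (7), every weak limit $\mu$ satisfies $\int A_t\,d\mu=QT$. Lemma 3.3 gives $\mu=\omega\nu_T$ away from $0$, and testing against $g/\omega$ proves (5). Finally, (6) gives $\|\Delta\|^2\ge(2\sum_l|b_l|-o(1))\sqrt m$. □

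## 5 Analysis of general case

From now on $\kappa<\infty$. Thus $m\ge cN^2/d^2$, which gives $N/m\le d^{-c}$ and $m\ge d^2$. Every displacement with $\|\Delta\|^2=O(N/d)$ lies in $\mathcal B$ for suitable $C_0$. Call a displacement *spread* if $\max_i\varepsilon_i\to0$. For sample vectors, $o(1)$ refers to the norm $\|\cdot\|_N$.

### 5.1 The kernel

Let $Y$ be the matrix of values, at the points $x_n/\|x_n\|$, of an orthonormal basis of the spherical harmonics of degrees $1$ and $0,2,\dots,\ell$. Let $\Pi$ be the orthogonal projection onto its column space. Let $G_j$ be the Gegenbauer polynomials of the sphere, normalized by $G_j(1)=1$. We need two published results.

* For fixed $j>\gamma$, the matrix of values of $G_j$ at the pairwise cosines of the sample tends to the identity in operator norm (Ghorbani et al., 2021, Proposition 3).
* An average of $n$ i.i.d. positive semidefinite $M\times M$ matrices, with identity mean and norm at most $B$, tends to the identity in operator norm if $B\log M=o(n)$ (matrix Chernoff bound; Tropp, 2012).

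**Lemma 5.1.** *(kernel lemma)*

1. *$\|\hat H^{-1}-h^{-1}(I-\Pi)\|_{\rm op}\to0$.*
2. *If $g(z)$ is a fixed square-integrable function whose odd part is linear, then $(I-\Pi)g=Qg+o(1)$.*
3. *If $\mathbf c=\phi+o(1)$ with $\phi\in V$ fixed, then $J^{\mathsf T}\mathbf c/d$ is spread.*

*In particular, if $y'=g+o(1)$ with $g$ as in part 2, then $J^+y'$ is spread and $(d/N)\|J^+y'\|^2\to\|Qg\|^2/h$. All of this remains true if $o(m)$ prescribed pairs are removed from $J$.*

*Proof.* **Part 1.** The expectation of $\hat H$ given the data is $H=DH^\circ D$. Here $D=\operatorname{diag}(\|x_n\|/\sqrt d)\to I$, and $H^\circ$ is obtained by applying
$$s(\pi-\arccos s)/(2\pi)=\sum_j j\sigma_j^2s^j$$
to the pairwise cosines. By (G1), the off-diagonal part of the terms with $j>2\gamma+1$ has operator norm $o(1)$.

Each remaining monomial $s^j$ is a convex combination of $G_j,G_{j-2},\dots$, in which the weight of $G_j$ tends to $1$. The weight of $G_0$ in $s^2$ is $1/d$. The first quoted result and the addition formula for spherical harmonics therefore give
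$$H^\circ=Y\Sigma Y^{\mathsf T}+hI+o(1),$$
where $\Sigma$ is diagonal with entries at least $cd^{-\ell}$.

Each row of $Y$ has squared norm $B=O(d^\ell)$, the number of columns. By matrix Chernoff, $Y^{\mathsf T}Y/N\to I$. So the nonzero eigenvalues of $Y\Sigma Y^{\mathsf T}$ are at least $cN/d^\ell\to\infty$. This proves part 1 with $H$ in place of $\hat H$.

Given the data, $\hat H$ is an average of $m/2$ independent matrices of norm at most $CN/d$. Since $m\gg(N/d)\log N$, matrix Chernoff gives $H^{-1/2}\hat HH^{-1/2}\to I$. This proves part 1, also after removing $o(m)$ pairs.

**Part 2.** Replacing $x_n$ by $\sqrt d\,x_n/\|x_n\|$ changes a fixed polynomial in $z$ by $o(1)$. After this replacement, the polynomial $g-Qg$ lies in the range of $\Pi$.

It remains to show $\Pi Qg=o(1)$. By density and the law of large numbers, it suffices to treat $\mathrm{He}_j(v\cdot z)$ with $j>\ell$. Up to $o(1)$, this is the normalized zonal harmonic $\tilde\phi$ of degree $j$, because rescaled Gegenbauer polynomials converge coefficientwise to Hermite polynomials. Orthogonality gives $\mathbb E\|Y^{\mathsf T}\tilde\phi\|^2=NB$. Hence $\|\Pi\tilde\phi\|_N^2=O_{\mathbb P}(B/N)\to0$.

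**Part 3.** Row $i$ of $J^{\mathsf T}\mathbf c/d$ has norm
$$\kappa_d\Big\|N^{-1}\sum_n\mathbf c_n1_{\{u_i\cdot x_n>0\}}x_n\Big\|\le C\|\mathbf c\|_N.$$
We may therefore assume that $\mathbf c$ is a polynomial $\phi\in V$. The mean of the sum is $o(1)$ by (8). By the Marcinkiewicz–Zygmund inequality, its deviation has $L^p$ norm at most $C_p\sqrt{d/N}$ for each fixed $p$. Take $p$ large and use a union bound over $i$.

The final assertion follows from $(d/N)\|J^+y'\|^2=\langle y',\hat H^{-1}y'\rangle_N$. □

### 5.2 The nonlinear remainder

At the threshold, $e_\Delta$ need not be small. However, the neurons that move little produce only a quadratic polynomial, which the linear part can cancel at negligible cost. Write $w_i=\beta_iu_i+p_i$ with $p_i\perp u_i$, and put
$$q_i(x)=\frac{(p_i\cdot x)^2}{2\sqrt{2\pi}}.$$

**Lemma 5.2.** *(quadratic lemma) Let $\Delta^\circ\in\mathcal B$ be spread. Let $\alpha_i=a_i$ for all $i$, or $\alpha_i=1$ for all $i$. Uniformly over $\Delta\in\mathcal B$, with $X=(d/N)\|\Delta-\Delta^\circ\|^2$,*
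$$\Big\|\frac1{\sqrt m}\sum_i\alpha_i(\psi_i-q_i)\Big\|_N\le CX+o(1),\tag{9}$$
$$\|e_\Delta\|_N=O(1),\qquad\|(I-\Pi)e_\Delta\|_N\le CX+o(1).\tag{10}$$

*Proof.* By (2), $\|q_i\|_N\le C\varepsilon_i^2$. Normalizing the inputs as in Lemma 5.1 gives $\|(I-\Pi)q_i\|_N=o(\varepsilon_i^2)$. So (10) follows from (9).

We will bound the left side of (9) by
$$Cm^{-1/2}\sum_i\varepsilon_i^2\min(1,\varepsilon_i)+o(1).\tag{11}$$
This suffices, because $\varepsilon_i^2\min(1,\varepsilon_i)\le8\|\Delta_i^\circ\|^3+4\|\Delta_i-\Delta_i^\circ\|^2$.

A neuron with $\varepsilon_i>1/2$ has $\|\psi_i-q_i\|_N\le C\varepsilon_i^2$ by (1) and (2). We may thus reset these displacements to zero and assume that all $\varepsilon_i\le1/2$. Then $\beta_i\in[1/2,3/2]$.

Regard $\psi_i$ as a function of $\zeta_i=u_i\cdot x$ and $s_i=p_i\cdot x$. It satisfies $0\le\psi_i\le|s_i|1_{\{|\zeta_i|\le2|s_i|\}}$. Let $\chi_i(s_i)$ be its average over $\zeta_i$. Then $\chi_i(0)=\chi_i'(0)=0$, and $\chi_i''$ is the density of $\mathcal N(0,\beta_i^2)$. Consequently,
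$$0\le\chi_i\le s_i^2,\qquad|\chi_i'|\le|s_i|,\qquad|\chi_i-q_i|\le Cs_i^2\min(1,\varepsilon_i+|s_i|).$$
Separating the exceptional samples gives $\|\chi_i-q_i\|_N\le C\varepsilon_i^3+d^{-c}\varepsilon_i^2$. To prove (11), it remains to show that $\|\Xi\|_N\to0$ uniformly, where
$$\Xi=m^{-1/2}\sum_i\alpha_i\xi_i,\qquad\xi_i=\psi_i-\chi_i.$$
Put $\eta=d^{-1/5}$. Let $\tau_i$ be the smallest integer power of two that is at least $\max(2\Lambda\varepsilon_i,1/m)$. Then $\sum\tau_i^2\le C\Lambda^2R^2$.

**Step 1: the population norm is small.** For $|s_i|\le\tau_i/2$,
$$|\partial_s\xi_i|\le M_i,\qquad|\xi_i|\le\tau_iM_i,\qquad\text{where }M_i=1_{\{|\zeta_i|\le\tau_i\}}+\tau_i.$$
Call $(i,j)$ *regular* if $i$ and $j$ lie in different pairs, $|u_i\cdot p_j|\le\eta\|p_j\|$, and $|u_j\cdot p_i|\le\eta\|p_i\|$.

For such $(i,j)$, define $s_i',s_j'$ by replacing $x$ with its component orthogonal to $u_i$ and $u_j$. These two variables are independent of $(\zeta_i,\zeta_j)$. Outside an event of probability $O(d^{-A})$,
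$$|\zeta_i|\le\Lambda,\qquad|s_i|,|s_i'|\le\tau_i/2,\qquad|s_i-s_i'|\le C\eta\tau_i,$$
and likewise for $j$. On this range, replacing $s$ by $s'$ changes $\xi_i\xi_j$ by at most $C\eta\tau_i\tau_jM_iM_j$. Also, the density of $(\zeta_i,\zeta_j)$ there is $1+O(\eta)$ times the standard product density.

After both replacements, the product has mean zero by the definition of $\chi_i$. Since $\mathbb EM_iM_j\le C\tau_i\tau_j$, we get
$$|\langle\xi_i,\xi_j\rangle|\le C\eta\tau_i^2\tau_j^2+Cd^{-A/2}.$$

Suppose that $n$ distinct vectors $u_i$ satisfy $|u_i\cdot p|>\eta$ for one unit vector $p$. Summing them with suitable signs gives $n^2\eta^2\le n+n^2\Lambda/\sqrt d$, so $n\le2\eta^{-2}$. As $\|\xi_i\|\le C\varepsilon_i\le C$, the irregular $(i,j)$ contribute at most
$$C\eta^{-2}m^{-1}\sum_j\varepsilon_j\le C\eta^{-2}m^{-1/4}\le Cd^{-1/10}$$
to $\mathbb E_x\Xi^2$. The regular ones contribute at most $C\eta\Lambda^4+Cmd^{-A/2}$. Thus $\mathbb E_x\Xi^2\le d^{-c}$ uniformly.

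**Step 2: the empirical $L^1$ norm is small.** The proof of Lemma 4.1 also applies to $\chi_i$. Its superlevel sets are unions of two half-spaces, and $\|\chi_i\|_N\le C\varepsilon_i^{3/2}$. Contraction, Markov's inequality and Step 1 give
$$\sup_\Delta N^{-1}\sum_n|\Xi(x_n)|\le d^{-c}$$
with probability tending to one.

**Step 3: large values are negligible.** We claim that on the sample
$$|\Xi|\le C\Lambda^2+\Omega,\qquad\Omega\geq0,\qquad\|\Omega\|_N\le d^{-c}.\tag{12}$$
This implies $\Xi^2\le2C\Lambda^2|\Xi|+4\Omega^2$, and Step 2 then finishes the proof.

First consider the terms $(i,n)$ in which $x_n$ is exceptional for $p_i$. By the remark after (2), those of $m^{-1/2}\sum\chi_i$ have total norm at most $d^{-c}$.

For those of $m^{-1/2}\sum\psi_i$, put $\lambda=(N/m)^{1/3}$. If $\psi_i(x_n)\ne0$, then $|\zeta_i|\le\lambda$ or $|s_i|>\lambda/2$. By (G3), the number of such $i$ at each sample is at most
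$$C(m\lambda+\Lambda^2+dR^2/\lambda^2)\le Cm\lambda.$$
Cauchy–Schwarz at each sample bounds the squared norm of these terms by
$$C\lambda N^{-1}\sum_i d\Lambda^2\varepsilon_i^2\le C\lambda\Lambda^2\le d^{-c}.$$

Every other term satisfies $|\xi_i|\le\tau_iM_i\le\tau_iB_i+2\tau_i^2$, where
$$B_i=1_{\{|\zeta_i|\le\tau_i\}}-\mathbb P(|\zeta_i|\le\tau_i).$$
We have $2m^{-1/2}\sum\tau_i^2\le C\Lambda^2$, so it remains to bound $m^{-1/2}\sum\tau_iB_i$.

For $i,j$ in different pairs, the density comparison of Step 1 gives $|\mathbb EB_iB_j|\le C\eta\tau_i\tau_j$ and $\mathbb EB_i^2B_j^2\le C\tau_i\tau_j$. There are only polynomially many choices of $i,j,\tau_i,\tau_j$. Bernstein's inequality therefore gives, simultaneously for all of them,
$$|\langle B_i,B_j\rangle_N|\le C\eta\tau_i\tau_j+\frac{C\Lambda^2}{\eta N}.$$
Using $|B_i|\le1$ within a pair, we conclude that
$$\Big\|m^{-1/2}\sum_i\tau_iB_i\Big\|_N^2\le C\Lambda^4\Big(\eta+\frac{R^2}{\eta N}+\frac{R^2}m\Big)\le d^{-c}.$$
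This proves (12). □

### 5.3 Proof of Theorem 3.1

**Upper bound.** Let $\nu=\sum_j\nu_j\delta_{t_j}$ be finitely supported, with $\nu=0$ if $\kappa=0$. Reserve $\lfloor|\nu_j|\sqrt m\rfloor$ pairs for each $j$. In such a pair, with initial vector $u$, move the neuron that has the sign of $\nu_j$ to $t_j+\sqrt{1-|t_j|^2}\,u$.

Each move costs $\omega(t_j)+o(1)$. Given $x_n$, the variables $u\cdot x_n$ are independent across pairs and asymptotically standard normal, uniformly in $n$. By a variance bound, the reserved pairs output $\int(S_t-S_0)\,d\nu+o(1)$. The other neurons must therefore fit
$$y'=g+o(1),\qquad g=T-\int(S_t-S_0)\,d\nu.$$
The odd part of $g$ is linear.

Restrict $J$ and $e$ to these other neurons, and put $\Delta^\circ=J^+y'$. By Lemma 5.1, $\Delta^\circ$ is spread and $(d/N)\|\Delta^\circ\|^2\to\|Qg\|^2/h$. Fix a small $\rho>0$, and consider the continuous map
$$\Gamma\longmapsto-J^+e_{\Delta^\circ+\Gamma}\qquad\text{on the ball }\sqrt{d/N}\,\|\Gamma\|\le\rho.$$
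Lemma 5.1 and (10) give
$$\sqrt{d/N}\,\|J^+e_{\Delta^\circ+\Gamma}\|\le h^{-1/2}\|(I-\Pi)e_{\Delta^\circ+\Gamma}\|_N+o(1)\le C\rho^2+o(1)\le\rho.$$
By Brouwer's theorem the map has a fixed point. At this point $J(\Delta^\circ+\Gamma)+e_{\Delta^\circ+\Gamma}=y'$, so the whole network fits every label exactly.

Let $\rho\to0$, and let $\nu$ run through discretizations of $\nu_\kappa$. We obtain
$$(d/N)\|W^\ast-W^0\|^2\le E(\kappa)+o(1).\tag{13}$$

**Lower bound.** Let $\Delta=W^\ast-W^0$, which lies in $\mathcal B$ by (13). Fix a countable dense family of polynomials $\phi\in V$, and put $\Delta^\phi=hJ^+\phi$. By Lemma 5.1, each $\Delta^\phi$ is spread and $(d/N)\|\Delta^\phi\|^2\to h\|\phi\|^2$.

By the subsequence criterion for convergence in probability, we may assume that all the limits proved so far hold almost surely for this family. Choose $\theta\to0$ in Lemma 4.2 so slowly that $\max_i\|\Delta_i^\phi\|=o(\theta)$ for each $\phi$. Since $\varepsilon_i\ge\theta/2$ on $\mathcal I$,
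$$\frac dN\sum_{i\in\mathcal I}|\Delta_i\cdot\Delta_i^\phi|=o(1).$$
We also have $(d/N)\langle\Delta,\Delta^\phi\rangle=\langle h\hat H^{-1}\phi,J\Delta\rangle_N$, and $J\Delta=y-e_\Delta$ is bounded by (10). Lemmas 4.1, 4.2 and 5.1 give
$$\begin{aligned}\frac dN\sum_{i\notin\mathcal I}\varepsilon_i^2&\ge\frac dN\Big(2\sum_{i\notin\mathcal I}\Delta_i\cdot\Delta_i^\phi-\|\Delta^\phi\|^2\Big)\\&=2\Big\langle\phi,\,QT-\int A_t\,d\mu_\Delta\Big\rangle-h\|\phi\|^2+o(1).\end{aligned}$$
For the turned neurons, (6) gives
$$\frac dN\sum_{i\in\mathcal I}\varepsilon_i^2\ge(1-o(1))\,\|\mu_\Delta\|_{\rm TV}/\kappa_d.$$

Pass to a further subsequence along which $\mu_\Delta$ converges weakly to some $\mu$. Add the two bounds and take the supremum over $\phi$. For $\kappa>0$ this yields
$$\liminf\,(d/N)\|\Delta\|^2\ge I(\mu)\ge E(\kappa).$$
By (13), both inequalities are equalities, so Lemma 3.3 gives $\mu=\omega\nu_\kappa$. For $\kappa=0$, the second bound forces $\mu=0$, and the first gives the limit $E(0)$. This proves (5).

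**Part 1.** Here $\mu=0$ by Lemma 3.3. Approximating $QT$ by polynomials in $V$ and using (10) gives $\langle\hat H^{-1}y,e_\Delta\rangle_N\to0$. Therefore
$$\frac dN\|\Delta-\Delta^{\rm ntk}\|^2=\frac dN\|\Delta\|^2-\frac dN\|\Delta^{\rm ntk}\|^2+2\langle\hat H^{-1}y,e_\Delta\rangle_N\to0.$$
By (7), $\langle\phi,F_{W^\ast}\rangle\to0$ for every polynomial $\phi\in V$. The bound on the test error follows by Cauchy–Schwarz.

**Part 2, including $\kappa=\infty$.** Lemma 3.3 gives $\nu_\kappa\ne0$ and $E(\kappa)<E(0)$. Choose $g$ supported in $\{|t|>\theta_0\}$ with $\int g\,d\nu_\kappa\ne0$.

By (5), the lengths of the neurons with $|t_i|>\theta_0$ sum to at least $c\sqrt m$. Each of these neurons has $\varepsilon_i\ge\theta_0/2$. So both their number and the sum of their squared lengths are $O(\|\Delta\|^2)=O(\sqrt m)$. By Cauchy–Schwarz, their number is also $\Omega(\sqrt m)$. □

## 6 Gradient flow

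*Proof of Theorem 3.2.* The flow of the linearized model is
$$U(s)=W^0+J^+(I-e^{-s\hat H})y,$$
with residual $\rho_U=-e^{-s\hat H}y$. Apply continuous functions to $\hat H^{-1}$ in Lemma 5.1. Uniformly on bounded time intervals,
$$\hat H^{-1}(I-e^{-s\hat H})y=h^{-1}(1-e^{-hs})QT+o(1).$$
Thus $U(s)-W^0$ is spread, uniformly in time. For each $s>0$, the same lemma gives $\rho_U=-e^{-hs}(I-\Pi)y+o(1)$. Since $\|\hat H^{-1}\Pi\|_{\rm op}\to0$, the assertions of the theorem hold for the linearized model.

Let $\rho_W=F_W-y$ and $X=(d/N)\|W-U\|^2$. Write $e_W$ and $e_U$ for the remainders at $W$ and $U$. We work on a bounded time interval, up to the first time at which $X=1$.

The derivative of $w_i\cdot x_n$ vanishes at almost every time when $w_i\cdot x_n=0$. So the chain rule holds almost everywhere, and $\|\rho_W\|_N$ is non-increasing. With $\mathcal D=F_U-F_W-J_W(U-W)$, direct differentiation gives
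$$\tfrac12\dot X=-\|\rho_W-\rho_U\|_N^2+\langle\rho_W,e_U-\mathcal D\rangle_N-\langle\rho_U,e_W\rangle_N.\tag{14}$$
We bound the three error terms by Lemma 5.2, with $\Delta^\circ=U-W^0$.

First, the two neurons of each pair have opposite displacements in $U$. Their terms $a_iq_i$ cancel, so $e_U=o(1)$ by (9).

Second, convexity of $\sigma$ gives
$$|\mathcal D|\le\frac1{\sqrt m}\sum_i\big[\sigma(U_i\cdot x)-2\sigma(w_i\cdot x)+\sigma((2w_i-U_i)\cdot x)\big].$$
Each bracket is also the second difference of $\psi_i$, because linear terms cancel. Apply (9) with all $\alpha_i=1$ at $U$, $W$ and $2W-U$. By (2), the second difference of $q_i$ has norm at most $C\|w_i-U_i\|^2$. Hence $\|\mathcal D\|_N\le CX+o(1)$.

Third, (10) gives $|\langle\rho_U,e_W\rangle_N|\le C\|\Pi\rho_U\|_N+CX+o(1)$.

Substituting these bounds in (14),
$$\dot X+2\|\rho_W-\rho_U\|_N^2\le CX+C\|\Pi\rho_U\|_N+o(1).$$
The time integral of $\|\Pi\rho_U\|_N$ tends to zero by bounded convergence. By Grönwall's inequality, $X\to0$ uniformly, so $X$ never reaches $1$ on the interval. It also follows that $\int\|\rho_W-\rho_U\|_N^2\,ds\to0$. Since $\|\rho_W\|_N$ is monotone and $e^{-hs}\|QT\|$ is continuous, the residual norm converges at every $s>0$. □

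## 7 Conclusion

In the NTK scaling, the global minimum nearest to the initialization is asymptotically the kernel solution exactly when $N/(d\sqrt m)$ tends to a value at most $\kappa_c$. Past this threshold, order $\sqrt m$ neurons turn towards the teacher, with a distribution given by the convex problem (3). At the widths $m=O(N)$ singled out by Anonymous, a nearby minimum still exists, but the nearest one is aligned and generalizes.

These results assume paired initialization, output weights $\pm1/\sqrt m$ and high dimension. They do not classify non-global local minima. Theorem 3.2 covers finite $\kappa$ and bounded rescaled times, which is enough to reduce the loss by any fixed factor. The width at which gradient flow itself starts to align its neurons remains open.

## References

Anonymous. Analysis of alignment phenomenon in simple teacher-student networks with finite width. Manuscript under double-blind review.

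Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. In *ICLR*, 2020.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2), 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Annals of Statistics*, 50(5), 2022.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *ICML*, 2019.

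S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1(1), 2020.

N. Rubin, I. Seroussi, and Z. Ringel. Grokking as a first order phase transition in two layer networks. In *ICLR*, 2024.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. In *COLT*, 2020.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In *COLT*, 2023.

M. Zhou, R. Ge, and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In *COLT*, 2021.

J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
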